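# When Weights Hurt: The Worst-Case Size of Weighted CFLOBDDs

Claude

*Autonomous unpublished manuscript*

## Abstract

Putting weights on the edges of a BDD never makes it larger. We show that this fails for Context-Free-Language Ordered BDDs (CFLOBDDs) and their weighted version (WCFLOBDDs). Over any field with at least three elements, there are two-valued functions of $n$ variables that have a CFLOBDD of size at most $s$, but whose WCFLOBDD has size $s^{(1-o(1))\log n}$ under every variable order. This holds for $(\log n)^{\omega(1)}\le s\le 2^{n^{o(1)}}$, and the exponent is optimal. Over $\mathbb C$, every one-qubit gate other than a global phase, including Pauli $X$ and $Z$, enlarges the WCFLOBDD of some state by the same margin.

We then give a canonical form that has weights on return edges. It is never larger than the WCFLOBDD, is sometimes smaller by that margin, and at most doubles under a one-qubit Pauli or phase gate. It does not close the gap to CFLOBDDs: for many-valued functions, no choice of normalization does.

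## 1 Introduction

Weighted BDDs (WBDDs) label edges with scalars, so that subfunctions that differ by a constant factor can share a node. CFLOBDDs [2] add procedure calls to BDDs, so that one fragment can be used in several places. Sistla, Chaudhuri, and Reps [1] combined the two ideas in WCFLOBDDs. They proved that a WCFLOBDD can be exponentially smaller than both the WBDD and the CFLOBDD. On their quantum benchmarks, WCFLOBDDs handled about as many qubits as the better of the two, which they summarize as "the best of both worlds."

We ask whether this is also true in the worst case: *can adding weights make a CFLOBDD much larger?* Experience with other diagrams suggests not, because a WBDD is a quotient of the corresponding BDD. However, of the four ways to add a feature in the design space of [1], this is the only one that is not polynomially bounded (Table 1).

| Feature added | Translation | Worst-case size, from size $s$ |
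|---|---|---|
| weights | BDD → WBDD | at most $s$ [4] |
| calls | BDD → CFLOBDD | cubic [3] |
| calls | WBDD → WCFLOBDD | polynomial, by the argument of [3] |
| weights | CFLOBDD → WCFLOBDD | $s^{(1\pm o(1))\log n}$ (this paper) |

*Table 1. BDDs and WBDDs are taken to be quasi-reduced. The last row is for $(\log n)^{\omega(1)}\le s\le 2^{n^{o(1)}}$, over fields with at least three elements.*

The results are as follows.

- We determine the worst-case cost of adding weights (§3). The lower bound needs only two nonzero values and holds for every variable order. One instance has a CFLOBDD of size $O(\log^4 n)$ and needs a WCFLOBDD of size $\Omega(n/\log^5 n)$. With more values, the bound also holds for non-canonical WCFLOBDDs.
- For every non-scalar one-qubit unitary, we construct a state whose WCFLOBDD suffers the same blow-up when the gate is applied once (§4). Reordering the qubits afterwards does not help.
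- We define *return-weighted CFLOBDDs*, a canonical form that is never larger than the WCFLOBDD and is stable under Pauli and phase gates. We also give an output-sensitive reduction algorithm for it (§5).

§2 fixes notation, §6 compares with earlier work, and §7 summarizes.

## 2 Background

### 2.1 CFLOBDDs and WCFLOBDDs

Functions have $n=2^k$ Boolean variables and values in a field $\mathcal D$. Logarithms are in base 2.

Both kinds of diagram are built from *groupings*. A level-0 grouping reads one variable and leaves through one of at most two *exits*. A level-$l$ grouping reads $2^l$ variables. It calls a level-$(l-1)$ grouping, its *A-connection*, on the first half. The exit of that call selects a *middle vertex*, which calls another level-$(l-1)$ grouping, a *B-connection*, on the second half. *Return edges* send the exits of that call to the exits of the caller. The exits of the level-$k$ *head* carry terminal values.

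In a CFLOBDD, the result is the terminal value reached. In a WCFLOBDD, terminal values are 0 or 1, and the two edges of each level-0 grouping carry weights. The result is the product of a factor weight, the weights on the path, and the terminal value. The prefix *mock-* means that the structural invariants that give canonicity are not imposed.

The *size* of a diagram is its number of vertices and edges. As in [3], call and return edges are charged to the caller, and terminal values are omitted. A grouping with $p$ middle vertices, whose B-connections have at most $e$ exits each, has size $O(pe)$.

### 2.2 The Canonical Forms

Once a variable order is fixed, assignments are strings. For a prefix $\alpha$, the *residual* $f_\alpha$ is the function $\gamma\mapsto f(\alpha\gamma)$. We write $\varphi\propto\varphi'$ if $\varphi=\mu\varphi'$ for some $\mu\ne0$. We write $\operatorname{lead}(\varphi)$ for the lexicographically first nonzero value of $\varphi$, with $\operatorname{lead}(0)=0$.

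A *block* of level $l$ consists of $2^l$ consecutive positions, starting at a multiple of $2^l$. A *context* $(l,\alpha)$ is a level together with a prefix that ends just before a block of that level. The path for $\alpha$ determines which grouping reads the block.

Let $C(f)$ and $W(f)$ be the canonical CFLOBDD and WCFLOBDD of $f$. We use the following descriptions, which restate the folding constructions of [2, §4] and [1, App. A.1]. Here $y$ and $y'$ are assignments to the block at context $(l,\alpha)$.

- **(C)** In $C(f)$, the strings $y,y'$ reach the same exit iff $f_{\alpha y}=f_{\alpha y'}$. A grouping is determined by this partition.
- **(W1)** In $W(f)$, they reach the same exit iff $f_{\alpha y}\propto f_{\alpha y'}$.
- **(W2)** If $f_\alpha\neq0$, the weights read along $y$ multiply to $\operatorname{lead}(f_{\alpha y})/\operatorname{lead}(f_\alpha)$. The same holds for prefixes of $y$.
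- **(W3)** A grouping of $W(f)$ is determined by its partition and these products.

Inside a zero residual we take all weights to be 0, as in `ConstantZero` of [1]. Our lower bounds do not depend on this convention.

## 3 The Cost of Weights

### 3.1 Upper Bounds

Weights make individual groupings smaller, but they never increase the sharing of groupings.

**Proposition 3.1.** *At each context, the grouping of $W(f)$ is no larger than that of $C(f)$. However, $W(f)$ has at least as many groupings as $C(f)$.*

*Proof.* Proportionality is coarser than equality. So the weighted grouping has no more exits and no more middle vertices. Choose one string for each of its middle vertices. These strings reach distinct middle vertices of the unweighted grouping, each with at least as many return edges.

Next, $f_{\alpha y}=f_{\alpha y'}$ holds iff $y$ and $y'$ reach the same exit of $W(f)$ with the same weight. Thus the weighted grouping at a context determines the unweighted one. ∎

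**Theorem 3.2.** *Let $s=|C(f)|$, and let $e$ be the largest number of exits of a grouping in $C(f)$. Under the same variable order:*

*(a) $|W(f)|\le 2s^{k+1}$;*

*(b) $|W(f)|\le e^{2e}s$;*

*(c) $|W(f)|\le(e+1)s$ if $f$ takes at most one nonzero value.*

*Proof.* (a) The stack of pending calls in $C(f)$ at a context determines the level and the residual, and hence the grouping of $W(f)$. Each grouping has at most $s$ call edges, so there are at most $1+s+\dots+s^k\le2s^k$ stacks. By Proposition 3.1, each grouping of $W(f)$ has size at most $s$.

(b) Fix a grouping $g$ of $C(f)$. At a context that uses $g$, the weighted grouping is determined by which exits of $g$ have proportional residuals, and by the leads of those residuals. There are at most $e^e$ choices for the former. Each lead is a value of $f$, and $f$ has at most $e$ values, so there are at most $e^e$ choices for the latter. Each resulting grouping is no larger than $g$.

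(c) All nonzero residuals have the same lead. The only remaining choice is which exit of $g$, if any, has residual 0. ∎

Part (b) shows that weights cost only a constant factor when the number of exits is bounded, as it is for GHZ states.

The comparison with WBDDs follows the argument of Zhi and Reps [3]. If the residuals of $f$ fall into $w$ proportionality classes, then $W(f)$ has at most $w$ groupings per level, each of size $O(w^2)$.

### 3.2 A Lookup Function

*Intuition.* A CFLOBDD can keep data on its call stack. Each caller remembers a few bits, a shared callee reports which bit is wanted, and the return edges supply that bit. In a WCFLOBDD, a bit that affects a weight must be known to the level-0 grouping that emits the weight. The callee then needs a separate copy for every setting of the data.

For the rest of the paper, fix integers $k\ge9$ and $t\ge1$, and put

$$r=k-\lceil5\log(kt)\rceil,\qquad m=rt,\qquad L=(k+2)m,\qquad \sigma=k^{10}t^6\,2^t .$$

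We assume that $r\ge1$. Let $N$ be either $m$ or $m+mL$; the larger value is needed only in §4. Define $\iota:\{0,\dots,N-1\}\to\{0,\dots,m-1\}$ by

$$\iota(c)=c\quad(c<m),\qquad \iota(m+iL+j)=i\quad(0\le i<m,\ 0\le j<L).$$

**Definition 3.3.** Let $x$ consist of $2^\kappa$ variables, where $\kappa\in\{k-1,k\}$. In the *standard order*, $x=X_1X_2\cdots X_rQ$, where $X_j$ has $2^{\kappa-j}$ variables and $Q$ has $2^{\kappa-r}$. Cut each $X_j$ into $2^{\lceil\log t\rceil}$ equal *pieces*, and call the first $t$ of them *cells*. Number the cells $0,\dots,m-1$.

The *bit* $d_i(x)$ is 1 iff cell $i$ contains at least $N$ ones. The *address* is $c(x)=\operatorname{wt}(x)\bmod N$, where $\operatorname{wt}$ counts ones. The *lookup function* is

$$F(x)=\bigl(c(x),\ d_{\iota(c(x))}(x)\bigr).$$

We have $N\le(k+3)k^2t^2$. Since $k\ge9$, it follows that

$$\text{every cell, and }Q,\text{ has at least }(kt)^5/(4t)\ge(k+4)N\text{ variables.}\tag{1}$$

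**Lemma 3.4.** *In the standard order, $C(F)$ has size $O(kN^32^t)=O(\sigma)$, and each grouping has at most $2^tN$ exits.*

*Proof.* Let $\alpha$ be the prefix before a block $B$. Since the address is part of the output, $F_{\alpha y}=F_{\alpha y'}$ requires $\operatorname{wt}(y)\equiv\operatorname{wt}(y')\pmod N$. Assume this congruence. There are four kinds of block.

*(i) $B=X_j\cdots X_rQ$.* The address $c$ is now determined. The residuals are equal iff cell $\iota(c)$ lies before $B$ or has the same bit in $y$ and $y'$. The partition depends only on $B$ and $\operatorname{wt}(\alpha)\bmod N$, and has at most $2N$ classes.

*(ii) $B$ lies inside $Q$, or inside a piece that is not a cell.* The congruence suffices, so there are at most $N$ classes.

*(iii) $B$ lies inside a cell.* Suppose that $\alpha$ puts $h$ ones in this cell. The residuals are equal iff $h+\operatorname{wt}(y)$ and $h+\operatorname{wt}(y')$ are both at least $N$ or both less than $N$. This suffices, because in the second case $\operatorname{wt}(y)=\operatorname{wt}(y')$. It is necessary, because we can complete the cell with zeros and use $Q$ to address it. The partition depends only on the level and $\min(h,N)$, and has at most $2N$ classes.

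*(iv) $B$ is a union of two or more pieces of one $X_j$.* Since $Q$ can address any cell, the residuals are equal iff every cell in $B$ has the same bit in $y$ and $y'$. The partition depends only on $B$. If $B$ contains $u$ cells, it has at most $2^uN$ classes.

Kind (i) gives at most $N$ groupings per level, each of size $O(2^tN\cdot N)$. Kinds (ii) and (iii) give $O(N)$ groupings per level, each of size $O(N^2)$. Kind (iv) gives fewer than $2m\le2N$ groupings in total. Each of those has size $O(2^tN^2)$, because its two halves contain at most $t$ cells together. ∎

We turn $F$ into a field-valued function by letting its output select a function of further variables.

**Lemma 3.5.** *Let $\kappa=k-1$, and let $z=z_0z_1\cdots$ consist of $2^{k-1}$ further variables, placed after $x$ in the standard order. For each value $(c,\beta)$ of $F$, let $\varphi_{c,\beta}(z)$ be a function, called a* tail*, that depends on at most two variables. Put $f(x,z)=\varphi_{F(x)}(z)$.*

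*(a) If the tails are distinct, then $|C(f)|=O(kN^32^t)$.*

*(b) If they are distinct and all have lead 1, then also $|W(f)|=O(kN^32^t)$.*

*Proof.* (a) For prefixes $\gamma,\gamma'$ of $x$ of equal length, $f_\gamma=f_{\gamma'}$ iff $F_\gamma=F_{\gamma'}$. So the first half is read by the groupings of $C(F)$. The head has size $O(N)$. Each of the at most $2N$ tails contributes $O(k)$: at each level, at most two blocks contain a variable on which it depends, and its groupings have at most four exits.

(b) Every $f_\gamma$ has lead 1. Thus, in the first half, proportionality is equality and all weights are 1. Each tail contributes $O(k)$ by Theorem 3.2(b). ∎

### 3.3 Succinctness Gaps

Two lemmas allow us to handle an arbitrary variable order.

**Lemma 3.6.** *Let $S$ be a set of at least $M\ge1$ positions. Some block contains at least $M$ elements of $S$, and has fewer than $(k+2)M$ elements of $S$ in it or after it.*

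*Proof.* Start with the block of all positions. Move to the right half if it contains at least $M$ elements of $S$. Otherwise move to the left half if that does, and otherwise stop. The final block has fewer than $2M$ elements. Each of the at most $k$ moves to the left passes over fewer than $M$ elements. ∎

**Lemma 3.7.** *Fix an order, a block $B$, and distinct nonzero scalars $\mu_0,\mu_1$. Suppose that there are prefixes $\alpha_d$ ending just before $B$, for $d\in\{0,1\}^m$, and strings $y_0,\dots,y_{m-1}$ no longer than $B$, such that*

$$\operatorname{lead}(f_{\alpha_dy_a})=\mu_{d_a}\quad\text{for all }d\text{ and }a.$$

*Then $W(f)$ has at least $2^{m-1}$ groupings.*

*Proof.* By (W2), the grouping that reads $B$ after $\alpha_d$ determines each ratio $\mu_{d_a}/\mu_{d_0}$. Among the words with $d_0=0$, it therefore determines $d$. ∎

We always choose the prefixes in the same way. Suppose that every cell has at least $N$ variables before $B$. Let $\alpha_d$ set $N$ variables of cell $i$ to 1 whenever $d_i=1$, and set everything else to 0. If the $x$-variables after $\alpha_d$ contain $c<N$ ones in total, then

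$$F(x)=(c,\ d_{\iota(c)}).\tag{2}$$

**Theorem 3.8.** *Let $\theta\in\mathcal D\setminus\{0,1\}$. There is a function $f:\{0,1\}^n\to\{1,\theta\}$ such that $|C(f)|=O(km^32^t)=O(\sigma)$ in the standard order, whereas $W(f)$ has at least $2^{m-1}$ groupings under every order.*

*Proof.* Take $N=m$ and $\kappa=k-1$, and define

$$f(x,z)=\theta^{\,\beta\oplus z_c},\qquad\text{where }(c,\beta)=F(x).$$

*CFLOBDD claim.* The tails are distinct, so Lemma 3.5(a) applies.

*WCFLOBDD claim.* Fix any order. Apply Lemma 3.6 to the positions of the $x$-variables, with $M=m$, to obtain a block $B$. By (1), every cell has at least $N$ variables before $B$. Let $y_a$ set $a$ of the $x$-variables in $B$ to 1, and the rest of $B$ to 0. By (2),

$$f(\alpha_d\,y_a\,0\cdots0)=\theta^{d_a}.$$

This value is nonzero, so it is the lead of $f_{\alpha_dy_a}$. Lemma 3.7 completes the proof. ∎

**Corollary 3.9.** *Let $|\mathcal D|\ge3$, and let $s=s(n)$ satisfy $(\log n)^{\omega(1)}\le s\le2^{n^{o(1)}}$. Among functions that have a CFLOBDD of size at most $s$, the worst-case size of the WCFLOBDD is $s^{(1\pm o(1))\log n}$. This remains true if the WCFLOBDD may use its best variable order.*

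*Proof.* The upper bound is Theorem 3.2(a). For the lower bound, take

$$t=\lfloor\log s-10\log k-6\log\log s\rfloor-c_0,$$

where the constant $c_0$ is large enough that the $O(\sigma)$ bound is at most $s$. Then $t=(1-o(1))\log s$ and $r=(1-o(1))k$. Hence $2^{m-1}=s^{(1-o(1))k}$. ∎

The same choice of $t$ gives the same gap in every later statement that compares $O(\sigma)$ with $2^{m-1}$.

*Examples.* With $t=1$, the CFLOBDD has size $O(\log^4n)$ and the WCFLOBDD has size $\Omega(n/\log^5n)$. Here $e\le 2m$ for large $n$, so the factor in Theorem 3.2(b) must be exponential in $e$. With $t=\lceil\log k\rceil$, the CFLOBDD still has polylogarithmic size, but the WCFLOBDD has size $n^{(1-o(1))\log\log n}$. By Theorem 3.2(c), two nonzero values are the fewest that allow such gaps.

With more values, the gap no longer depends on the structural invariants.

**Theorem 3.10.** *Suppose that $\mathcal D$ has at least $2m$ nonzero elements. There is a function $h$ of $n$ variables with $|C(h)|=O(\sigma)$ such that every mock-WCFLOBDD for $h$, under every order of those variables, has at least $2^{m-1}$ groupings.*

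*Proof.* Take $N=m$ and $\kappa=k$. Let $h=\nu\circ F$, where $\nu$ maps the values of $F$ injectively into $\mathcal D\setminus\{0\}$. Then $C(h)$ has the same groupings as $C(F)$.

Fix an order, and let $B$ be the final block whose length lies in $[m,2m)$. By (1), the prefixes $\alpha_d$ exist. If $y_a$ contains $a$ ones, then $h(\alpha_dy_a)=\nu(a,d_a)$ by (2). The $2^{m-1}$ residuals $h_{\alpha_d}$ with $d_0=0$ are distinct and agree at $y_0$. So they are pairwise non-proportional.

Since $h$ is never 0, every path ends at terminal value 1. No weight is read after $B$. Therefore the grouping that reads $B$ after $\alpha_d$ determines $h_{\alpha_d}$ up to a scalar. ∎

## 4 One-Qubit Gates on WCFLOBDDs

We now take $\mathcal D=\mathbb C$ and regard nonzero functions as unnormalized states. A Pauli or phase gate does not change the number of nodes in a WBDD. Its effect on a WCFLOBDD can be very different.

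*Intuition.* The last qubit holds the result of the lookup, in a form that contributes weight 1 in both cases. The gate makes the two contributions differ. Normalization then moves that difference back into the groupings that compute the address.

**Theorem 4.1.** *Let $U$ be a $2\times2$ unitary that is not a multiple of the identity. There is an $n$-qubit state $\psi$ with the following property, where $U$ acts on the last qubit $b$ of the standard order. In that order, $W(\psi)$, $C(\psi)$, and $C(U\psi)$ have size $O(\sigma)$. Under every order, $W(U\psi)$ has at least $2^{m-1}$ groupings.*

*Proof.* Take $\kappa=k-1$, so that $b$ is the last $z$-variable. Define

$$\psi(x,z)=(-1)^{z_c}\,u_{c,\beta}(b),\qquad\text{where }(c,\beta)=F(x).$$

For each $c$, we will choose linearly independent vectors $u_{c,0},u_{c,1}\in\mathbb C^2$ with lead 1. The tails of $\psi$ then have lead 1. They are pairwise non-proportional, because a tail changes sign with its own variable $z_c$ and does not depend on any other $z_{c'}$ with $c'<N$.

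The state $U\psi$ has the same form, with $Uu_{c,\beta}$ in place of $u_{c,\beta}$. Its tails are also pairwise non-proportional. Lemma 3.5 now gives the three upper bounds. For the lower bound, fix any order.

**Non-diagonal gates.** Here $U_{01}\ne0$. Take $N=m$ and $u_{c,\beta}=(1,\tau_\beta)$. Choose $\tau_0\ne\tau_1$ so that both $\mu_\beta=U_{00}+U_{01}\tau_\beta$ are nonzero. With $B$, $\alpha_d$, and $y_a$ as in Theorem 3.8, we have $(U\psi)(\alpha_dy_a0\cdots0)=\mu_{d_a}$. Since $\mu_0\ne\mu_1$, Lemma 3.7 applies.

**Diagonal gates.** Let $U=\operatorname{diag}(\lambda_0,\lambda_1)$ with $\lambda_0\ne\lambda_1$. Take $N=m+mL$, and put

$$u_{c,\beta}=\bigl(1,(-1)^\beta\bigr)\quad(c<m),\qquad u_{c,0}=(1,0),\quad u_{c,1}=(0,1)\quad(c\ge m).$$

The two ranges of addresses handle the two possible placements of $b$.

*Case 1: at least $L$ of the $x$-variables follow $b$.* Choose $B$ and $y_a$ as in Theorem 3.8. Fewer than $(k+2)m=L$ of the $x$-variables lie in or after $B$. So $b$ precedes $B$, and by (1) every cell has at least $N$ variables before $B$. Modify each $\alpha_d$ by setting $b=1$. By (2),

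$$(U\psi)(\alpha_dy_a0\cdots0)=\lambda_1(-1)^{d_a},$$

and Lemma 3.7 applies.

*Case 2: fewer than $L$ of the $x$-variables follow $b$.* Apply Lemma 3.6 to the $x$-variables that precede $b$, with $M=N$, to obtain $B$. Fewer than $(k+2)N+L\le(k+3)N$ of the $x$-variables lie in or after $B$. So, by (1), the prefixes $\alpha_d$ exist. Let $y_a$ assign the positions of $B$ that precede $b$, with $m+aL$ ones on $x$-variables and zeros elsewhere.

Consider the completions of $\alpha_dy_a$ that are 0 at all remaining positions before $b$. They form an initial segment of the lexicographic order. Each of them adds $j<L$ further ones to $x$, and $m+aL+j<N$. By (2),

$$F(x)=(m+aL+j,\ d_a).$$

Such a completion therefore has a nonzero value exactly when $b=d_a$. The first one with $b=d_a$ is 0 after $b$, and has value $\lambda_{d_a}$. Thus $\operatorname{lead}((U\psi)_{\alpha_dy_a})=\lambda_{d_a}$, and Lemma 3.7 applies. ∎

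Applying a diagonal gate is a pointwise product with a WCFLOBDD of size $O(k)$. So the output size in the bound for pointwise multiplication in [1] can be superpolynomial in the input sizes.

**Remark 4.2 (other normalization rules).** Suppose that lead is replaced by a rule $\ell$ that returns the value of a zero-variable function and otherwise satisfies $\ell(\varphi)=\eta(\ell(\varphi_0),\ell(\varphi_1))$. Assume that $\eta$ is homogeneous of degree one and vanishes only at $(0,0)$. Normalization by largest modulus, or by the 2-norm with a phase convention, has this form. The gap then persists *in the standard order*.

To see this, take $N=m$. Let $u_{c,\beta}$ be an eigenvector of $U$ for the eigenvalue $\lambda_\beta$, scaled so that its tail has $\ell=1$. All weights in the first half of the diagram for $\psi$ are then equal, so the proof of Lemma 3.5(b) goes through. After the gate, the tail has $\ell=\lambda_\beta$. The proof of Lemma 3.7 then applies to the final block of $x$ whose length lies in $[m,2m)$.

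## 5 Return-Weighted CFLOBDDs

In §4, the residuals at different exits of a grouping are unrelated, but the grouping still records their relative scale. We now leave that information to the caller.

### 5.1 Basic Structure

**Definition 5.1.** A *mock-RWCFLOBDD* is a mock-WCFLOBDD in which the return edges of B-connections also carry weights, and terminal values may repeat. The *exit vector* $v_i$ of exit $i$ of a grouping maps $y$ to the weight of the path for $y$ if that path ends at $i$, and to 0 otherwise. The exit is *live* if $v_i\ne0$, and *dead* otherwise.

A level-$l$ *profile* is a set of nonzero functions on $\{0,1\}^{2^l}$ that have disjoint supports and lead 1. Any family of vectors $(\rho_y)_y$, indexed by these strings, can be written uniquely as

$$\rho_y=\sum_{v\in P}v(y)\,\xi_v,$$

where $P$ is a profile and the $\xi_v$ are nonzero and pairwise non-proportional. The supports are the proportionality classes of the nonzero $\rho_y$, and each $v$ records the ratios within its class. We call $P$ the profile of the family. Let $P(l,\alpha)$ be the profile of $(f_{\alpha y})_y$.

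For a profile $P$ of level $l>0$ and a half-length string $y$, define

$$P^A=\text{the profile of the family }y\mapsto(v_y)_{v\in P},\qquad P^B(y)=\{v_y/\operatorname{lead}(v_y):v\in P,\ v_y\ne0\}.$$

Here $v_y$ is the residual of $v$, and the tuple $(v_y)_{v\in P}$ is treated as a single vector.

**Definition 5.2.** The grouping $\Gamma(P)$ has one exit for each $v\in P$. It also has a dead exit if the supports do not cover all strings. Exits are ordered by their first strings.

- At level 0, the edge for $y$ goes to the exit $v$ with $v(y)\ne0$, with weight $v(y)$. If there is no such $v$, it goes to the dead exit with weight 0.
- At higher levels, the A-connection is $\Gamma(P^A)$, with one middle vertex for each of its exits. If $y$ is the first string that reaches a middle vertex, the B-connection there is $\Gamma(P^B(y))$. Its exit for $v_y$ returns to the exit for $v$ with weight $\operatorname{lead}(v_y)$. Its dead exit, if any, returns to the dead exit with weight 0.

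The *RWCFLOBDD* $R(f)$ has head $\Gamma(P(k,\varepsilon))$ and factor weight $\operatorname{lead}(f)$. The terminal value is 1 at the live exit and 0 at the dead exit. Equal groupings are shared.

### 5.2 Canonicity and Succinctness

**Lemma 5.3.** *The live exit vectors of $\Gamma(P)$ are the elements of $P$. The grouping of $R(f)$ at context $(l,\alpha)$ is $\Gamma(P(l,\alpha))$.*

*Proof.* We prove the first claim by induction on the level; level 0 is immediate. Suppose that $y'$ lies in the support of $a\in P^A$, and let $y$ be the first string of that support. Then $a(y)=1$, and $v_{y'}=a(y')v_y$ for every $v\in P$. If $y'y''$ lies in the support of $v$, its path therefore ends at the exit for $v$, with weight $a(y')v_y(y'')=v(y'y'')$. All other paths end at the dead exit with weight 0.

For the second claim, let $P=P(l,\alpha)$, so that

$$f_{\alpha yy''}=\sum_{v\in P}v_y(y'')\,\xi_v .$$

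This identity shows that $P^B(y)=P(l-1,\alpha y)$. At most one term of the sum is nonzero, and the $\xi_v$ are pairwise non-proportional. Hence $f_{\alpha y'}=\mu f_{\alpha y}$ iff $v_{y'}=\mu v_y$ for all $v$, which gives $P^A=P(l-1,\alpha)$. Finally, $P^B(y)$ is the same for all $y$ that reach the same middle vertex. The claim follows by induction downward from the head. ∎

The head's profile is $\{f/\operatorname{lead}(f)\}$, or is empty if $f=0$. Thus $R(f)$ represents $f$. It is canonical, because it is defined from $f$ and the variable order alone.

Call a one-qubit gate *monomial* if it is diagonal or antidiagonal. The gates $X$, $Y$, $Z$, $S$, and $T$ are examples.

**Theorem 5.4.**

*(a) $|R(f)|\le|W(f)|$ for every function and every order.*

*(b) For the states of Theorem 4.1, $|R(U\psi)|=O(\sigma)$ in the standard order.*

*(c) If $f'$ is obtained from $f$ by any number of monomial one-qubit gates, acting on $q$ distinct qubits, then $|R(f')|\le(q+1)|R(f)|$.*

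*Proof.* (a) At every context, the exits of both diagrams are the proportionality classes of residuals. Corresponding groupings therefore have the same size. By (W1) and (W2), the nonzero exit vectors of the grouping in $W(f)$ are multiples of the elements of $P(l,\alpha)$. So that grouping determines the one in $R(f)$.

(b) The tails of $U\psi$ are nonzero and pairwise non-proportional. Thus two prefixes of $x$ have proportional residuals iff they have equal residuals under $F$, and then the ratio is 1. The profiles in the first half consist of the indicator functions of the classes in $C(F)$. By (a), the tails contribute $O(Nk)$.

(c) The gates on each qubit multiply to one monomial gate. Write $\tilde\gamma$ for a string $\gamma$ with the bits under antidiagonal gates flipped. For any context,

$$f'_{\alpha y}=w(\alpha)\,w'(y)\;Tf_{\tilde\alpha\tilde y}.$$

Here $w(\alpha)$ and $w'(y)$ are nonzero scalars, contributed by the gates before the block and in the block. The invertible linear map $T$ is contributed by the gates after it.

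Neither $w(\alpha)$ nor $T$ affects the profile. So the new profile at $(l,\alpha)$ is obtained from the old one at $(l,\tilde\alpha)$ by applying the gates in the block and rescaling. At most $q$ blocks of each level contain a gate. Each old grouping therefore gives rise to at most $q+1$ new ones. These have the same size as the old grouping, because $y\mapsto\tilde y$ carries classes to classes at every context. ∎

Return weights do not give a polynomial simulation of CFLOBDDs, and neither does any other way of normalizing them.

**Proposition 5.5.** *Let $h$ be the function of Theorem 3.10. Consider a mock-RWCFLOBDD for $h$, under any order, in which strings with proportional residuals always reach the same exit. It has at least $2^{m-1}$ groupings. In particular, so does $R(h)$.*

*Proof.* After the final block $B$ used in Theorem 3.10, all residuals are nonzero constants. Hence all assignments to $B$ reach the same exit, and the weight collected after that exit does not depend on the assignment. The grouping again determines $h_{\alpha_d}$ up to a scalar. ∎

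### 5.3 Operations

The canonical form can be computed without constructing $W(f)$. The algorithm adapts `Reduce` of [1, 2]. We charge unit cost for each field operation and each word hashed.

**Theorem 5.6.** *Given a mock-RWCFLOBDD $G$ for $f$, one can compute $R(f)$ in $O(|G|\cdot|R(f)|)$ steps.*

*Proof.* Mark the live exits of $G$ bottom-up. We may assume that $f\ne0$.

A *request* to a grouping $g$ of $G$ is a set of nonzero vectors $\pi$, indexed by the live exits of $g$. The vectors have disjoint supports, and the first nonzero entry of each is 1. A vector $\pi$ denotes the function $w_\pi=\sum_i\pi(i)v_i$. The *answer* is $\Gamma(P)$ for $P=\{w_\pi/\operatorname{lead}(w_\pi)\}$, together with the exit and the scalar $\operatorname{lead}(w_\pi)$ for each $\pi$.

The head receives the vector of its terminal values. Requests at level 0 are answered directly. At higher levels there are three steps.

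1. For each live exit $j$ of the A-connection, pull every $\pi$ back along the weighted return edges of the corresponding B-connection. Let $T_{j,\pi}$ be the function that the result denotes. Then $(w_\pi)_y=v_j(y)\,T_{j,\pi}$ whenever $y$ reaches $j$. Rescale the nonzero results, and send them as a request to that B-connection. The answer is $\Gamma(P^B(y))$ for any $y$ with $v_j(y)\ne0$. It expresses each nonzero $T_{j,\pi}$ as a multiple of an exit vector.

2. Two nonzero tuples $(T_{j,\pi})_\pi$ are proportional iff their answers have the same grouping, the same $\pi$ at each live exit, and proportional scalars. Find these classes by hashing. The ratios within each class form a vector indexed by the exits $j$. Send these vectors as a request to the A-connection. The answer is $\Gamma(P^A)$.

3. The answers determine $\operatorname{lead}((w_\pi)_y)$ for the first string $y$ of each new middle vertex. Scan these vertices in order. The first nonzero value found for $\pi$ is $\operatorname{lead}(w_\pi)$, and dividing by it gives the return weights of Definition 5.2. Number the exits by first occurrence, and hash-cons the result.

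Because supports are disjoint, the work outside recursive calls is linear in the size of $g$. By induction from the head, every answer is a grouping of $R(f)$.

For fixed $g$, different requests have different answers, since the live exit vectors of $g$ are nonzero and have disjoint supports. With caching, $g$ is therefore processed at most once for each grouping of $R(f)$. Summing over $g$ gives the bound. ∎

For pointwise multiplication, run two diagrams $G_1,G_2$ in parallel and multiply corresponding weights. This gives a mock-RWCFLOBDD of size $O(|G_1||G_2|)$. Reducing it costs $O(|G_1||G_2||G'|)$, where $G'$ is the output. That is the bound listed in [1] for WCFLOBDDs, now on diagrams that are never larger.

## 6 Related Work

The separation proved in [1] shows that weights can help. Our results concern the opposite direction, and do not conflict with the measurements reported there. Zhi and Reps [3] asked the analogous question about procedure calls, and proved a tight cubic bound for CFLOBDDs against BDDs. A recent paper [7] separates CFLOBDDs from a variant based on tree automata, for a fixed order. We know of no earlier superpolynomial lower bound for WCFLOBDDs against CFLOBDDs.

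For diagrams without calls, merging more residuals can only help. This is the case for weights [4], and for the larger label groups studied by Quist et al. [6]. In the map of Vinkhuijzen et al. [5], Pauli and $T$ gates are tractable for every representation considered, while Hadamard gates are not tractable for WBDDs. Theorem 4.1 shows that canonical WCFLOBDDs lose even the Pauli and $T$ gates.

Van den Broeck and Darwiche [8] showed that enforcing canonicity can enlarge sentential decision diagrams exponentially. Our setting differs in that both forms being compared are canonical. Moreover, the blow-up in §4 merges no exits, and comes entirely from moving weights.

Several ingredients have earlier sources. Addressing a bit by a count of ones comes from Bryant's hidden-weighted-bit function [10] and the weighted-sum function of Savický and Žák [11]. Keeping cases apart with selector variables, as our $z_c$ do, was used by Bova [9]. Normalization by leads is a form of weight pushing [12]. Weights on return transitions are standard in weighted nested-word automata [13]. What §5 adds is the canonical form and its size guarantees.

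## 7 Conclusion

WCFLOBDDs are always within a polynomial of WBDDs, but they can be far larger than CFLOBDDs. For size $s$ between $(\log n)^{\omega(1)}$ and $2^{n^{o(1)}}$, the worst case is $s^{(1\pm o(1))\log n}$, even with the best variable order. A single one-qubit gate can cause the same increase.

Return weights remove the increase for monomial gates and never enlarge the diagram. The gap to CFLOBDDs remains for many-valued functions whenever proportional residuals are merged. These are worst-case results: we have not implemented RWCFLOBDDs, or measured how often the blow-up occurs in practice.

## References

[1] M. Sistla, S. Chaudhuri, and T. Reps. Weighted Context-Free-Language Ordered Binary Decision Diagrams. *PACMPL* 8(OOPSLA2), 2024. arXiv:2305.13610.

[2] M. Sistla, S. Chaudhuri, and T. Reps. CFLOBDDs: Context-Free-Language Ordered Binary Decision Diagrams. *TOPLAS*, 2024. arXiv:2211.06818.

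[3] X. Zhi and T. Reps. Polynomial Bounds of CFLOBDDs against BDDs. arXiv:2406.01525, 2024.

[4] H. Fargier, P. Marquis, A. Niveau, and N. Schmidt. A Knowledge Compilation Map for Ordered Real-Valued Decision Diagrams. *AAAI*, 2014.

[5] L. Vinkhuijzen, T. Coopmans, and A. Laarman. A Knowledge Compilation Map for Quantum Information. arXiv:2401.01322, 2024.

[6] A.-J. Quist, A. de Colnet, T. Reps, and A. Laarman. Generalized LIMDDs: Succinctness and Canonicity for Decision Diagrams Modulo a Group. arXiv:2609.35271, 2026.

[7] M. Sistla, S. Chaudhuri, and T. Reps. Do CFLOBDDs Actually Make Use of Linear Structure? arXiv:2605.15552, 2026.

[8] G. Van den Broeck and A. Darwiche. On the Role of Canonicity in Knowledge Compilation. *AAAI*, 2015.

[9] S. Bova. SDDs Are Exponentially More Succinct than OBDDs. *AAAI*, 2016.

[10] R. E. Bryant. On the Complexity of VLSI Implementations and Graph Representations of Boolean Functions with Application to Integer Multiplication. *IEEE Trans. Computers* 40(2), 1991.

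[11] P. Savický and S. Žák. A Read-Once Lower Bound and a (1,+k)-Hierarchy for Branching Programs. *Theoretical Computer Science* 238, 2000.

[12] M. Mohri. Minimization Algorithms for Sequential Transducers. *Theoretical Computer Science* 234, 2000.

[13] C. Mathissen. Weighted Logics for Nested Words and Algebraic Formal Power Series. *Logical Methods in Computer Science* 6(1), 2010.
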